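# How Long Can a Neighbor Hide? Round Complexity of Neighborhood Selection for Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many rounds of conditioning it takes to find the neighbors of a node in a walk summable Gaussian graphical model. Cancellation can hide a neighbor from conditional covariance tests. We show that a neighbor that stays perfectly hidden for $t$ rounds has partial correlation at most $3^{-t}$, whatever the size, degree and condition number of the model. The base 3 is optimal. When edges have strength at least $a$, thresholding finishes in $O(\log(1/a))$ rounds, where the previous guarantee was $a^{-2}$. We also determine, within two rounds, the optimum over all algorithms that read $o(n^2)$ covariances.

## 1 Introduction

A Gaussian graphical model records which variables interact directly. A natural way to find the neighbors of a node is to collect every variable correlated with it, condition on the collection, and repeat. The tests within a round can run in parallel, but each round has to wait for the previous one.

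One round is not always enough. An edge can be cancelled by other walks between its endpoints, and a second cancellation can appear once the first is conditioned away. This paper asks how deeply cancellations can be nested.

### 1.1 Related Work

Yang, Etesami and Kiyavash [1] proposed this thresholding procedure for walk summable models [2, 3], following Bresler's algorithm for Ising models [4]. They gave a threshold $\tau_0$ at which every round finds at least one neighbor. The number of rounds is then at most the degree $\Delta$, which can be of order $a^{-2}$. Kelner, Koehler, Meka and Moitra [5] later learned all walk summable models from $O(\Delta a^{-4}\log n)$ samples, with no bound on the condition number. They also analyzed a greedy method, which adds one node per round. We know of no earlier bound on rounds that improves on $\Delta$ uniformly over walk summable models.

Faster convergence is known under spectral assumptions. Examples are support detection under near isometry [6] and accelerated Lasso homotopy [7], whose rate depends on the square root of a restricted condition number. Qian and Singer [8] select features in $O(\log n)$ rounds, with an approximation ratio that deteriorates with the condition number. Lugosi, Truszkowski, Velona and Zwiernik [9] introduced structure learning by covariance queries. They count queries and assume a generic model, which excludes cancellation.

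Our question is also related to the decay of inverses of sparse matrices. The rate of Demko, Moss and Smith [10] tends to 1 as the condition number grows. Bounds such as [11] assume that the sparse matrix is diagonally dominant. Our hypothesis concerns its inverse.

### 1.2 Our contribution

We consider three questions about the procedure of [1]. (1) How strong can an edge be if it escapes $t$ rounds? (2) How does the number of rounds depend on the threshold? (3) Can another algorithm use fewer rounds?

For exact tests in an $\alpha$ walk summable model, the answer to the first question is precisely $\alpha(\alpha/(2+\alpha))^t$. The reason is that each round removes at least $8/9$ of the absolute weight of the walks that leave the node and return to it.

For the second question, $\tau_0$ turns out to be a critical value. The worst-case number of rounds is logarithmic below it, is $a^{-2/3}$ up to a logarithmic factor at it, and is infinite above it. Without walk summability, a case left open in [1], the answer is of order $\sqrt\chi\log(1/a)$ for condition number $\chi$.

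For the third question, put
$$T^*=1+\left\lfloor\frac{\log(\alpha/a)}{\log(1+2/\alpha)}\right\rfloor .$$
Every algorithm that reads $o(n^2)$ covariances needs $T^*$ rounds, and we give one that uses $T^*+2$. Over all walk summable models the optimum is thus $\log_3(1/a)+O(1)$.

Section 2 sets up notation. Section 3 treats the first two questions and Section 4 the third. The longer proofs are in Section 6.

## 2 Preliminaries

### 2.1 Gaussian graphical models

Let $X\sim N(0,\Sigma)$ be indexed by $V=\{1,\dots,n\}$, with positive definite $J=\Sigma^{-1}$. Unless stated otherwise, we scale the variables so that $J=I-R$, where $R$ has zero diagonal. The entries of $R$ are the partial correlations. Absolute values and the sign $\le$ apply entrywise to vectors and matrices, and $\|\cdot\|$ is the Euclidean or spectral norm.

**Assumption 1.** For parameters $0<a<\alpha\le1$:

- $\|\,|R|\,\|\le\alpha$.
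- Every nonzero entry of $R$ has absolute value at least $a$.

For $\alpha<1$ the first condition is $\alpha$ walk summability. Taking $\alpha=1$ covers all walk summable models at once. The extreme eigenvalues of $J$ satisfy $\mu_-\ge1-\alpha$ and $\mu_+\le1+\alpha$.

Fix a node $i$. Write $r_j=R_{ij}$ and $\mathcal N=\{j:r_j\ne0\}$. Since $\|r\|\le\alpha$, we have $|\mathcal N|\le a^{-2}$. Conditioning sets $S$ never contain $i$.

### 2.2 Information theoretic quantities

We write $\Sigma_{ij|S}$ and $\rho_{ij|S}$ for the conditional covariance and correlation given $X_S$. Hats denote the same quantities computed from an estimate $\hat\Sigma$. Since $I(X_i;X_j|X_S)=-\frac12\log(1-\rho_{ij|S}^2)$, thresholding $|\rho_{ij|S}|$ is a mutual information test.

### 2.3 Geometric representation

Given $S$, let $W=V\setminus(S\cup\{i\})$. Define
$$x^S_j=\Sigma_{ij|S}/\Sigma_{ii|S}\ \ (j\in W),\qquad x^S_j=0\ \ (j\notin W),\qquad E(S)=r^Tx^S,$$
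and write $\|v\|_J^2=v^TJv$.

**Lemma 1.** In every model the following hold.

(a) $J_{WW}x^S_W=r_W$ and $\Sigma_{ii|S}=1/(1-E(S))$. Hence $0\le E(S)<1$ and $I(X_i;X_W|X_S)=-\frac12\log(1-E(S))$.

(b) If $S\subseteq S'$, then $x^{S'}$ is the nearest point to $x^S$ in $\|\cdot\|_J$ among vectors vanishing on $S'\cup\{i\}$. Moreover $\|x^S-x^{S'}\|_J^2=E(S)-E(S')$.

(c) $\|r_W\|^2/\mu_+\le E(S)\le\|r_W\|^2/\mu_-$, and $E(S)\ge r_j^2$ for $j\in W$.

*Proof.* The conditional covariance of $(X_i,X_W)$ is the inverse of the corresponding block of $J$. Column $i$ of this identity gives (a). Consequently $v^TJx^S=v^Tr$ for every $v$ supported on $W$, and $\|x^S\|_J^2=E(S)$. This gives (b). Part (c) follows from $E(S)=r_W^TJ_{WW}^{-1}r_W$, and from Cauchy–Schwarz applied to $r_j=e_j^TJx^S$. ∎

## 3 Neighborhood selection via thresholding

The selection stage of [1] is as follows. Covariances are exact except in Section 3.3.

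> **Algorithm 1: Thresholding for node $i$** [1]
>
> 1. Set $S_0=\emptyset$.
> 2. For $t=0,1,\dots$, set $S_{t+1}=S_t\cup\{j\notin S_t\cup\{i\}:|\Sigma_{ij|S_t}|>\tau\}$.

Let $U_t=\mathcal N\setminus S_t$. The *number of rounds* is the least $t$ with $U_t=\emptyset$. For normalized models, the threshold of [1] is
$$\tau_0=\frac a{1+\alpha-a^2}$$
minus an allowance for sampling error. For a relative allowance $\delta\in[0,1]$, define
$$\eta=\frac{1-\delta}{1+\alpha},\qquad \lambda=\Big(1+\frac{2\delta}\alpha\Big)^2-4\eta\delta .\tag{1}$$
Since $\eta\le1/(2\alpha)$, we have $\lambda\ge(1+\delta/\alpha)^2$.

### 3.1 Contraction of return walks

For $U\subseteq\mathcal N$, consider the walks of positive length from $i$ to $i$ whose interior vertices avoid $i$ and $\mathcal N\setminus U$. Give each the weight $\prod(|R_{uv}|/\alpha)$, with one factor per step. Let $\Phi(U)$ be their total weight.

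**Lemma 2.** Suppose $\|\,|R|\,\|\le\alpha\le1$. Then $\Phi(\mathcal N)\le1$. If $U=\mathcal N\setminus S$, both $\|r_U\|^2$ and $E(S)$ are at most $\alpha^2\Phi(U)$. For $j\in\mathcal N$, both $\Sigma_{jj|i}$ and $\Sigma_{ii|j}$ are at most $r_j^{-2}$.

*Proof.* See Appendix 6.1. The last statement is a variant of a bound in [5].

The next lemma is the main step. It places no condition on which non-neighbors belong to $S$.

**Lemma 3 (Contraction).** Suppose $\|\,|R|\,\|\le\alpha\le1$. Let $U=\mathcal N\setminus S$, and let $B\subseteq U$ satisfy $|x^S_j|\le\eta|r_j|$ for all $j\in B$. Then
$$\Phi(B)\le\Phi(U)/\lambda,\tag{2}$$
$$\eta\|r_B\|^2\le\alpha\,\|x^S_{U\setminus B}\|\sqrt{\Phi(U)-\Phi(B)}.\tag{3}$$
In particular, $B=U$ is possible only if $U$ is empty.

*Proof.* See Appendix 6.2.

### 3.2 Algorithm Efficiency

**Theorem 1.** Under Assumption 1, run Algorithm 1 with $0\le\tau\le(1-\delta)\tau_0$. Then for all $t$,
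$$\sum_{j\in U_t}R_{ij}^2\le\alpha^2\lambda^{-t},\qquad E(S_t)\le\alpha^2\lambda^{-t}.$$
If $\delta>0$, the number of rounds is at most
$$T_\delta=1+\left\lfloor\frac{2\log(\alpha/a)}{\log\lambda}\right\rfloor.$$
For $\tau=0$, every $j\in U_t$ satisfies $|R_{ij}|\le\alpha\big(\frac\alpha{2+\alpha}\big)^t\le3^{-t}$.

*Proof.* If $j\in U_{t+1}$, then $E(S_t)\ge a^2$ by Lemma 1, and so
$$|x_j^{S_t}|=(1-E(S_t))\,|\Sigma_{ij|S_t}|\le(1-a^2)(1-\delta)\tau_0\le\eta a.$$
Lemma 3 gives $\Phi(U_{t+1})\le\Phi(U_t)/\lambda$, and Lemma 2 gives the two bounds. A nonempty $U_t$ forces $a^2\le\alpha^2\lambda^{-t}$. For the last claim, take $\delta=1$. ∎

For example, take $\alpha=1$ and $\delta=1/2$, so that $\lambda=7/2$. The threshold $a/4$ then finds all neighbors, in every walk summable model, within $1+1.6\log(1/a)$ rounds. Note also that $T_1=T^*$, and that for given $\alpha$ and $a$ we have $T_\delta=T^*$ when $\delta$ is close enough to 1.

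**Proposition 1 (Sharpness).** For $\tau=0$, the bound $|R_{ij}|\le\alpha(\alpha/(2+\alpha))^t$ is attained for every $\alpha\in(0,1]$ and $t\ge1$. For all $\alpha$ and $a$, some model satisfying Assumption 1 needs at least $T^*$ rounds at every threshold $\tau\ge0$.

*Proof.* Let $T\ge2$ and $\theta=\alpha/(2+\alpha)$. On nodes $0,\dots,T$, with $i=0$, put
$$J_{su}=J_{us}=\prod_{s<k\le u}\theta_k\qquad(s\le u),\tag{4}$$
where $\theta_1=\theta_T=\sqrt{\alpha\theta}$ and all other $\theta_k$ equal $\theta$. This is the correlation matrix of a Gaussian Markov chain. It is therefore positive definite, and its inverse $\Sigma$ is tridiagonal.

Let $v_0=v_T=\sqrt{\theta/\alpha}$, and let $v_k=1-\theta$ for $0<k<T$. For these interior $k$, induction gives $\sum_{s\le k}J_{sk}v_s=1$, and symmetry gives $\sum_{s\ge k}J_{sk}v_s=1$. Thus $(Jv)_k=2-v_k=(1+\alpha)v_k$. Also $(Jv)_0=v_0+\theta_1=(1+\alpha)v_0$, and likewise at $T$. The positive vector $v$ is therefore an eigenvector of $|R|=J-I$ with eigenvalue $\alpha$, so $\|\,|R|\,\|=\alpha$.

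If $S_t\subseteq\{1,\dots,t\}$, every $X_j$ with $j\ge t+2$ is independent of $(X_0,X_{S_t})$. By induction, node $T$ escapes $T-1$ rounds. Its edge to node 0 has strength $\alpha\theta^{T-1}$ and is the weakest in the model. Take $T=t+1$ for the first claim and $T=T^*$ for the second. If $T^*=1$, a single edge of strength $a$ suffices. ∎

Theorem 1 also yields a matrix inequality.

**Corollary 1.** Suppose $\|\,|R|\,\|\le\alpha\le1$. Let $\operatorname{dist}$ denote distance in the graph of nonzero entries of $\Sigma$. Then
$$\sum_{j:\ \operatorname{dist}(i,j)>t}R_{ij}^2\le\alpha^2\Big(\frac\alpha{2+\alpha}\Big)^{2t}.$$

*Proof.* Take $\tau=0$. The independence argument above shows that $S_t$ lies within distance $t$ of $i$. ∎

Equality holds in (4) with $T=t+1$. From the spectrum alone, [10] gives the rate $\alpha/(1+\sqrt{1-\alpha^2})$, which tends to 1 as $\alpha\to1$. The true rate never exceeds $1/3$.

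The allowance $\delta$ is needed for speed even when there is no sampling error.

**Theorem 2 (Critical threshold).** Fix $\alpha<1$ and $\delta\in(0,1]$, and let $a\to0$. The worst-case number of rounds under Assumption 1 is:

(i) $\Theta(\log(1/a))$ if $\tau=(1-\delta)\tau_0$;

(ii) $O(a^{-2/3})$ and $\Omega(a^{-2/3}/\log(1/a))$ if $\tau=\tau_0$;

(iii) infinite if $\tau=(1+\delta)\tau_0$.

*Proof.* See Appendix 6.3.

### 3.3 Sample Complexity

With so few rounds, we can afford fresh samples in each. From a batch of $m$ samples, estimate $\Sigma_{ij|S}$ by $\tilde\Sigma_{ij|S}=\frac m{m-|S|}\hat\Sigma_{ij|S}$.

**Theorem 3 (Structural consistency).** Let Assumption 1 hold with $\alpha<1$, and put $T=1+\lfloor2\log_2(1/a)\rfloor$. Take $T+1$ independent batches of size
$$m\ge C(1-\alpha)^{-2}a^{-2}\log(nT/\zeta),$$
where $C$ is universal. Run $T$ rounds of Algorithm 1 with $\tau=a/4$, using one batch per round. With the last batch, keep those $j\in S_T$ for which $|\tilde\Sigma_{ij|S_T\setminus\{j\}}|>a/2$. With probability at least $1-\zeta$, this returns the neighborhood of every node.

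*Proof.* See Appendix 6.4.

### 3.4 Models that are not walk summable

Outside the walk summable class, the condition number does matter.

**Theorem 4.** Consider any model with edge strengths at least $a$, and let $\chi=\mu_+/\mu_-$. If $0\le\tau\le(1-\delta)a/\mu_+$ with $\delta>0$, Algorithm 1 needs at most $1+\delta^{-1}\sqrt\chi\log(2/a^2)$ rounds.

Conversely, for each $\chi>1$ and $a<1$, some model with condition number at most $\chi$ and edge strengths at least $a$ needs at least $\lfloor\frac12(\sqrt\chi-1)\log(1/a)\rfloor$ rounds at every threshold $\tau\ge0$.

*Proof.* See Appendix 6.5.

## 4 Neighborhood selection via mutual information test

We now work in the query model of [9]. In each round an algorithm requests a set of covariance entries and then receives them all. The scaling of the variables is unknown, and Assumption 1 refers to their partial correlations.

### 4.1 The algorithm

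When $\alpha$ is near 1, Algorithm 1 may select most of the graph. To prevent this, we run greedy selection inside a small pool of nodes and use each screening round to enlarge the pool. The sampling idea is that of Clarkson [12] and Kumar et al. [13]. Starting from the most correlated node is taken from [5].

Fix $\delta\in(0,1)$, let $\eta$ be as in (1), and set
$$\epsilon=\frac{\eta a^4}8,\qquad k=1+\lceil4\epsilon^{-2}\log(2/a^2)\rceil,\qquad m=\big\lceil\sqrt{(k+2)n\log n}\,\big\rceil.$$
Let $\Gamma(S)=\{j\notin S\cup\{i\}:|\hat\rho_{ij|S}|>\epsilon\}$.

> **Algorithm 2: Pooled selection for node $i$**
>
> 1. Let $j_0\ne i$ maximize $|\hat\rho_{ij}|$. Let the pool $A$ consist of $j_0$ and $m$ independent uniform draws from $V\setminus\{i\}$.
> 2. Repeat $T_\delta$ times: set $S\leftarrow\mathrm{Greedy}(A)$ and then $A\leftarrow A\cup\Gamma(S)$.
> 3. Set $S\leftarrow\mathrm{Greedy}(A)$. Output $\{j\in S:|\hat\rho_{ij|S\setminus\{j\}}|>a/2\}$.
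>
> $\mathrm{Greedy}(A)$ starts from $S=\{j_0\}$ and adds one element of $A\cap\Gamma(S)$ at a time until there is none.

### 4.2 Correctness

**Theorem 5.** Let Assumption 1 hold, with $\alpha=1$ allowed. Suppose that
$$(1-\epsilon/8)\Sigma_{DD}\preceq\hat\Sigma_{DD}\preceq(1+\epsilon/8)\Sigma_{DD}\qquad\text{whenever }|D|\le k+2.\tag{5}$$
Then Algorithm 2 outputs $\mathcal N$. It can be run in either of the following ways, where the bounds on entries hold with probability at least $1-n^{-2}$:

- in $2T_\delta+2$ rounds, reading $O(T_\delta^2\,kn\log n)$ entries;
- in $T_\delta+2$ rounds, reading $O(T_\delta\,n^{3/2}\sqrt{k\log n})$ entries.

An empirical covariance from $N\ge Ck\epsilon^{-2}\log n$ samples satisfies (5) with probability at least $1-n^{-2}$.

*Proof.* See Appendix 6.6.

**Remark 1.** With $\alpha=1$ and $\delta=1/2$, a neighborhood in any walk summable model is recovered in $O(\log(2/a))$ rounds, from $\mathrm{poly}(1/a)\,n\log n$ entries and $O(a^{-16}\log(2/a)\log n)$ samples. This sample bound is weaker than that of [5]. The gain is in the number of rounds.

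### 4.3 Optimality

**Theorem 6.** Let $T=T^*\ge2$ and $n\ge2T$. Consider any randomized algorithm that reads at most $M$ exact covariance entries in $T-1$ rounds. On some model satisfying Assumption 1, it outputs $\mathcal N$ with probability at most
$$TM\Big/\binom{n-T}2+\frac1{n-T}.$$

*Proof.* See Appendix 6.7.

Taking $\hat\Sigma=\Sigma$ and $\delta$ close to 1 in Theorem 5 gives the following.

**Corollary 2.** Fix $\alpha$ and $a$, and let $n\to\infty$. The least number of rounds in which $o(n^2)$ covariance queries recover $\mathcal N$ with probability $2/3$, for every model satisfying Assumption 1, lies between $T^*$ and $T^*+2$.

## 5 Conclusion and future work

We found the exact rate at which hidden edges must weaken in a walk summable model. This rate governs the thresholding algorithm of [1], and it gives the round complexity of neighborhood selection with subquadratically many queries. We also showed that the threshold of [1] is critical, and that without walk summability the number of rounds grows as the square root of the condition number.

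Two questions remain:

- Can logarithmically many rounds, nearly linearly many queries and $O(a^{-2}\log n)$ samples be achieved together, uniformly in $\alpha$?
- Can the logarithmic gap in Theorem 2(ii) be closed?

## 6 Appendix

### 6.1 Proof of Lemma 2

Here and in Appendix 6.2, assume that $\mathcal N\ne\emptyset$ and discard the components of the graph that do not contain $i$. They affect none of the quantities involved. Let $Z=V\setminus(\mathcal N\cup\{i\})$.

Now $|R|$ is irreducible. By Perron–Frobenius, its proper principal submatrices have spectral radius strictly below $\alpha$. With $Y=U\cup Z$, the Neumann series gives
$$\alpha\Phi(U)=|r_Y|^T(\alpha I-|R|_{YY})^{-1}|r_Y|.\tag{6}$$
The Schur complement of $\alpha I-|R|\succeq0$ onto node $i$ equals $\alpha-\alpha\Phi(\mathcal N)$. Hence $\Phi(\mathcal N)\le1$.

Both $\|r_U\|^2$ and $E(S)=\sum_{l\ge0}r_W^TR_{WW}^lr_W$ are sums of products $\prod R_{uv}$ over some of the walks counted by $\Phi(U)$. Each walk has at least two steps and $\alpha\le1$, so both sums are at most $\alpha^2\Phi(U)$.

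The same reasoning, with $U=\mathcal N$, bounds $r_j^2\Sigma_{jj|i}=\sum_{l\ge0}r_j(R_{-i,-i}^l)_{jj}r_j$ by 1. Exchanging the roles of $i$ and $j$ bounds $\Sigma_{ii|j}$. ∎

### 6.2 Proof of Lemma 3

**Eliminating the non-neighbors.** Write $x=x^S$ and $Z'=Z\setminus S$. Since $r_{Z'}=0$, Lemma 1(a) gives
$$x_U-Hx_U=r_U,\qquad H=R_{UU}+R_{UZ'}(I-R_{Z'Z'})^{-1}R_{Z'U}.\tag{7}$$
Define
$$P=|R|_{UU}+|R|_{UZ}(\alpha I-|R|_{ZZ})^{-1}|R|_{ZU},\qquad Q=\alpha I-P.$$
Comparing Neumann series shows that $|H|\le P$. The matrix $Q$ is a Schur complement of a positive definite matrix, so $Q\succ0$. By (6),
$$\alpha\Phi(U)=|r_U|^TQ^{-1}|r_U|,\qquad F:=\alpha\Phi(B)=|r_B|^T(Q_{BB})^{-1}|r_B|.$$

Let $L=U\setminus B$, and put
$$g=|x_L|,\qquad h=(Q_{BB})^{-1}|r_B|,\qquad \gamma=g^TP_{LB}h,\qquad \ell=g^T|r_L|.$$
Since $(Q_{BB})^{-1}=\sum_{l\ge0}\alpha^{-l-1}P_{BB}^l$, we have $h\ge|r_B|/\alpha\ge0$. Also $P_{BB}h=\alpha h-|r_B|$ and $h^TQ_{BB}h=h^T|r_B|=F$.

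**The rows in $B$.** These rows of (7), together with $|x_B|\le\eta|r_B|$, give
$$|r_B|\le\eta|r_B|+\eta P_{BB}|r_B|+P_{BL}g.$$
Multiplying by $h^T$ yields $F\le\eta F+\eta(\alpha F-\|r_B\|^2)+\gamma$. That is,
$$\gamma\ge\delta F+\eta\|r_B\|^2.\tag{8}$$

**The rows in $L$.** These rows of (7), together with $|x_B|\le\eta\alpha h$, give
$$g\le|r_L|+P_{LL}g+\eta\alpha P_{LB}h.$$
Multiply by $g^T$. Since $\alpha\le1$ and $g^TP_{LL}g\ge0$,
$$g^TQ_{LL}g\le\alpha\,(g^Tg-g^TP_{LL}g)\le\alpha(\ell+\eta\alpha\gamma).\tag{9}$$

**A test vector.** Every vector $v$ satisfies $\alpha\Phi(U)\ge2|r_U|^Tv-v^TQv$. With $v_L=pg$ and $v_B=qh$, this reads
$$\alpha\Phi(U)\ge2p\ell+(2q-q^2)F+2pq\gamma-p^2g^TQ_{LL}g.\tag{10}$$
Take $p=2/\alpha$ and $q=1+2\delta/\alpha$. After substituting (9), the terms in $\ell$ cancel. Since $q/\alpha>\eta$, and $\gamma\ge\delta F$ by (8),
$$\alpha\Phi(U)\ge(2q-q^2)F+4(q/\alpha-\eta)\gamma\ge(q^2-4\eta\delta)F=\lambda F.$$
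This proves (2).

Next take $q=1$ in (10), and use $\ell\ge0$ and $g^TQ_{LL}g\le\alpha\|g\|^2$. For every $p\ge0$,
$$\alpha(\Phi(U)-\Phi(B))\ge2p\gamma-p^2\alpha\|g\|^2.$$
Hence $\gamma^2\le\alpha^2\|g\|^2(\Phi(U)-\Phi(B))$, and (8) gives (3).

Finally, $B=U\ne\emptyset$ contradicts (2) if $\delta>0$, and contradicts (3) if $\delta=0$. ∎

### 6.3 Proof of Theorem 2

Part (i) follows from Theorem 1 and Proposition 1.

**Upper bound in (ii).** Write $E_t=E(S_t)$ and $\Phi_t=\Phi(U_t)$. By Lemma 1(b),
$$\|x^{S_t}_{U_t\setminus U_{t+1}}\|^2\le\|x^{S_t}-x^{S_{t+1}}\|^2\le(E_t-E_{t+1})/\mu_-.\tag{11}$$
As in Theorem 1, Lemma 3 applies to $B=U_{t+1}$, now with $\delta=0$ and $\eta\ge1/2$. Combining (3), (11) and Lemma 1(c) gives
$$(\Phi_t-\Phi_{t+1})(E_t-E_{t+1})\ge cE_{t+1}^2,\qquad c=(1-\alpha)^3/4.$$

Suppose that $U_{2s}\ne\emptyset$ for some $s\ge4\log_2(1/a)$. Every round finds a neighbor, so $|U_s|\ge s$ and $E_s\ge sa^2/2$. Since $a^2\le E_s\le E_0<1$, at most $s/2$ of the indices $t<s$ have $E_{t+1}<E_t/2$. Each of the other indices satisfies
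$$(\Phi_t-\Phi_{t+1})\big(E_{t+1}^{-1}-E_t^{-1}\big)\ge c/2.$$
Take square roots, sum, and apply Cauchy–Schwarz:
$$\frac s2\sqrt{\frac c2}\le\sqrt{\frac{\Phi_0}{E_s}}\le\sqrt{\frac2{sa^2}}.$$
Therefore $s^3\le16/(ca^2)$.

**Lower bound in (ii).** Let $\Delta$ be the largest integer with $(\Delta+1)^3a^2\le\alpha^2(1-\alpha)/12$. Put $u=(\Delta+1)^{-2}$ and $w=\alpha(1+u)/2$. Take a path on $1,\dots,\Delta$ with $R_{j,j+1}=-w$, and join a new node $i$ to every path node with $r_j=a$. For small $a$ we have $w\ge a$ and $2w\le(1+\alpha)/2<1$.

The adjacency matrix $G$ of the path has norm $2\cos\frac\pi{\Delta+1}\le2(1-2u)$. Thus $\alpha I-wG\succeq\alpha uI$. Since $\Delta a^2\le\alpha^2u$, a Schur complement shows that $\alpha I-|R|\succeq0$. So Assumption 1 holds, and Lemma 1(c) gives $E(S)\le\alpha u/12$ for every $S$.

Choose a positive integer $d=O(\log\Delta)$ with $\sum_{l>d}(2w)^l\le\alpha u/12$. For $U=\mathcal N\setminus S$,
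$$x^S_U=a\sum_{l\ge0}(-w)^lG_{UU}^l\mathbf 1.$$
Suppose that $U$ contains $j-d,\dots,j+d$. Then $(G_{UU}^l\mathbf 1)_j$ equals $2^l$ for $l\le d$, and it always lies in $[0,2^l]$. Hence
$$\frac{|x_j^S|}a\le\frac1{1+2w}+\frac{\alpha u}{12}\le\frac1{1+\alpha}-\frac{\alpha u}{12}\le\frac{1-E(S)}{1+\alpha}.$$
It follows that $|\Sigma_{ij|S}|\le a/(1+\alpha)<\tau_0$, so $j$ is missed. By induction, $U_t$ contains every $j$ with $1+td\le j\le\Delta-td$. The number of rounds is therefore $\Omega(\Delta/d)$.

**Part (iii).** Give $i$ two neighbors, with $r_1=r_2=a$ and $R_{12}=-w$, where $w=\alpha-2a^2/\alpha$. The Perron eigenvalue of $|R|$ solves $z^2-wz-2a^2=0$, so it equals $\alpha$. Lemma 1 gives
$$\Sigma_{i1}=\Sigma_{i2}=\frac a{1+w-2a^2}=(1+O(a^2))\tau_0.$$
For small $a$, Assumption 1 holds and no node is ever selected. ∎

### 6.4 Proof of Theorem 3

We use two standard facts. First, by the Wishart distribution of a Schur complement, $\tilde\Sigma_{ij|S}$ for a fixed $S$ is distributed as an empirical covariance of $m-|S|$ centered samples from the conditional law. Second, for a centered Gaussian vector with largest variance $\sigma^2$, an entry of the empirical covariance of $N$ samples errs by more than $z\in(0,40\sigma^2)$ with probability at most $4\exp(-Nz^2/(3200\sigma^4))$ [14, Lemma 1]. Here $1\le\sigma^2\le1/(1-\alpha)$.

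Call an estimate accurate if its error is at most $a/12$. While all estimates are accurate, every selected node has conditional covariance at least $a/6$ in absolute value. For $D=S_{t+1}\setminus S_t$,
$$\Sigma_{ii|S_t}-\Sigma_{ii|S_{t+1}}=\Sigma_{iD|S_t}\Sigma_{DD|S_t}^{-1}\Sigma_{Di|S_t}\ge(1-\alpha)|D|a^2/36.$$
Telescoping as in [1] gives $|S_t|\le36(1-\alpha)^{-2}a^{-2}\le m/2$.

Each conditioning set is independent of the batch with which it is used. At most $(T+1)n^2$ estimates are made. A union bound, applied batch by batch, shows that all are accurate with probability at least $1-\zeta$.

On this event a missed neighbor has $|x_j^{S_t}|\le|\Sigma_{ij|S_t}|\le a/3$. Apply Lemmas 2 and 3 with $\alpha$ replaced by 1 and $\delta=1/3$, so that $\eta=1/3$ and $\lambda=7/3$. They give $\|r_{U_T}\|^2\le2^{-T}<a^2$. Thus $\mathcal N\subseteq S_T$.

For $j\in S_T$, let $S=S_T\setminus\{j\}$. If $j\notin\mathcal N$, then $\Sigma_{ij|S}=0$. If $j\in\mathcal N$, then $r_jx_j^S=E(S)\ge r_j^2$, so $|\Sigma_{ij|S}|\ge|x^S_j|\ge a$. The pruning step is therefore correct. ∎

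### 6.5 Proof of Theorem 4

Put $E_t=E(S_t)$ and $G_t=\|r_{U_t}\|^2/\mu_+$. Lemma 1(c) gives $G_t\le E_t$. In the sum $E_t=\sum_{j\in U_t}r_jx_j^{S_t}$, the nodes of $U_{t+1}$ contribute at most $(1-\delta)G_{t+1}\le(1-\delta)E_t$. Bounding the other terms by Cauchy–Schwarz and (11) gives
$$\delta E_t\le\sqrt{\chi\,(G_t-G_{t+1})(E_t-E_{t+1})}.$$
Let $\Psi_t=G_t+E_t$. The left side is at least $\delta\Psi_t/2$, and the right side is at most $\sqrt\chi\,(\Psi_t-\Psi_{t+1})/2$. Hence $\Psi_t\le2(1-\delta/\sqrt\chi)^t$. A nonempty $U_t$ forces $\Psi_t\ge a^2$, which proves the upper bound.

For the lower bound, use (4) with every $\theta_k$ equal to $\theta=(\sqrt\chi-1)/(\sqrt\chi+1)$. This Toeplitz matrix has symbol $(1-\theta^2)/|1-\theta z|^2$ on $|z|=1$, so its spectrum lies in $[\chi^{-1/2},\chi^{1/2}]$. With $T=\lfloor\log(1/a)/\log(1/\theta)\rfloor$, every edge has strength at least $a$. As in Proposition 1, at least $T$ rounds are needed. Finally, $\log(1/\theta)\le2/(\sqrt\chi-1)$. ∎

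### 6.6 Proof of Theorem 5

The algorithm and condition (5) are invariant under rescaling, so assume that $J=I-R$. Schur complements preserve the order in (5). For $|S|\le k$, conditional variances therefore have relative error at most $\epsilon/8$, and
$$|\hat\Sigma_{ij|S}-\Sigma_{ij|S}|\le\tfrac\epsilon8\sqrt{\Sigma_{ii|S}\Sigma_{jj|S}}.$$
It follows that $|\hat\rho_{ij|S}-\rho_{ij|S}|\le\epsilon/2$.

**Size of the greedy set.** The node $j_0$ minimizes $\hat\Sigma_{ii|j}$, so $\Sigma_{ii|j_0}\le2a^{-2}$ by Lemma 2. (If $i$ is isolated, this variance is 1.) Each addition multiplies $\Sigma_{ii|S}$ by at most $1-\epsilon^2/4$, and $\Sigma_{ii|S}\ge1$ always. Thus Greedy stops with $|S|\le k$.

**Contraction.** Let $S=\mathrm{Greedy}(A)$, and let $j$ be a neighbor outside $S\cup\Gamma(S)$. Then $\rho=\rho_{ij|S}$ satisfies $|\rho|\le3\epsilon/2$. By Lemma 2,
$$(x_j^S)^2=\frac{\rho^2}{1-\rho^2}\cdot\frac{\Sigma_{jj|S\cup\{i\}}}{\Sigma_{ii|S}}\le\frac{4\epsilon^2}{a^2}.\tag{12}$$

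Let $K=(\mathcal N\cap A)\setminus S$ and $S'=S\cup K$, so that $\mathcal N\setminus S'=\mathcal N\setminus A$. The stopping rule of Greedy shows that (12) holds on $K$. By Lemma 1(b), $x^{S'}$ is at least as close to $x^S$ as the vector obtained by setting the coordinates of $x^S$ in $K$ to zero. Since $\mu_+\le2$ and $|K|\le a^{-2}$,
$$\|x^S-x^{S'}\|_J\le\sqrt2\,\|x^S_K\|\le2\sqrt2\,\epsilon/a^2.$$
If $v_i=0$ and $j\in\mathcal N$, Cauchy–Schwarz and Lemma 2 give $|v_j|\le\sqrt{\Sigma_{jj|i}}\,\|v\|_J\le\|v\|_J/a$. Every neighbor $j\notin A\cup\Gamma(S)$ therefore satisfies
$$|x_j^{S'}|\le2\epsilon/a+2\sqrt2\,\epsilon/a^3\le\eta a.$$
Lemma 3, applied to $S'$, shows that each pass divides $\Phi(\mathcal N\setminus A)$ by at least $\lambda$. After $T_\delta$ passes, Lemma 2 gives $\mathcal N\subseteq A$.

**The output.** In the last call of Greedy, (12) holds on all of $\mathcal N\setminus S$. Since $2\epsilon/a\le\eta a$, Lemma 3 shows that this set is empty. For $j\in S$ we then have
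$$\rho_{ij|S\setminus\{j\}}^2=1-\Sigma_{ii|S}/\Sigma_{ii|S\setminus\{j\}}=E(S\setminus\{j\}).$$
This is zero for a non-neighbor and at least $a^2$ for a neighbor. So the output is $\mathcal N$.

**Rounds and entries.** For a fixed $S$ with $|\Gamma(S)|>m$, the initial random draws miss $\Gamma(S)$ with probability at most $e^{-m^2/n}\le n^{-k-2}$. There are at most $n^k$ sets $S$ with $|S|\le k$. Every set returned by Greedy has $\Gamma(S)\cap A=\emptyset$. Hence, with probability at least $1-n^{-2}$, each pass adds at most $m$ nodes, and $|A|\le(T_\delta+1)m+1$ throughout.

The first round reads the diagonal and row $i$. In the first implementation, we read the new entries of $\hat\Sigma_{AA}$ before each call of Greedy, and the rows indexed by $S$ before each enlargement of the pool. In the second, we read the new rows indexed by $A$ before each call of Greedy. The stated counts follow.

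**Samples.** The singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+z$ of $\sqrt N$ with probability at least $1-2e^{-z^2/2}$ [15]. Apply this to each whitened $X_D$ with $|D|\le k+2$, taking $z^2=2(k+5)\log n$. A union bound gives (5). ∎

### 6.7 Proof of Theorem 6

We use a standard pointer chasing argument. Rescale the model of Proposition 1 to have unit variances. Place its nodes at $v_0=i$ and at distinct uniformly random $v_1,\dots,v_T$. Make all other variables independent standard normals. Assumption 1 holds, and the only nonzero off-diagonal covariances are at the pairs $\{v_{u-1},v_u\}$.

Fix the random bits of the algorithm. We may assume that it respects its budget on every sequence of answers. Consider a fictitious run in which round $s$ is answered as if only the first $s$ of these pairs were nonzero. In this run, the queries of round $s$ depend only on $v_1,\dots,v_{s-1}$. The output depends only on $v_1,\dots,v_{T-1}$, so it equals $\mathcal N=\{v_1,\dots,v_T\}$ with probability at most $1/(n-T)$.

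The true and fictitious runs agree unless some round $s$ of the fictitious run queries a pair $\{v_u,v_{u+1}\}$ with $u\ge s$. Given $v_1,\dots,v_{s-1}$, each such pair is uniform among $\binom{n-s}2$ pairs. Summing over the at most $M$ queries and at most $T$ pairs bounds the probability of disagreement by $TM/\binom{n-T}2$.

The claimed bound thus holds on average over placements, and hence for some placement. ∎
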